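# A Repainting Approach for Learning Heterogeneous Sparsity at Nearly Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Voxel-based disease prediction involves two kinds of features: lesions, which fill coherent regions, and procedural bias, which occupies scattered voxels. Han et al. (2025) select them with a differential inclusion that combines Total Variation (TV) and $\ell_1$ penalties. We determine how many subjects this task requires, and show that such penalties need polynomially more. On a $d$-dimensional grid, consider a bounded number of convex lesions of volume at most $V$, together with $k$ scattered voxels. At signal strength $\Delta$ and noise level $\sigma$, the sample size for exact selection is
$$V^{(d-1)/(d+1)}+k+\sigma^2/\Delta^2,$$
up to logarithmic factors. A three-dimensional lesion thus costs only the square root of its volume. We attain this size in polynomial time, for Gaussian designs with unknown, well-conditioned covariance and without an irrepresentable condition. The algorithm repaints one region at a time. More generally, it learns any vector that is constant on the cells of an unknown partition, from a number of samples nearly linear in the number of cells. In contrast, every translation-invariant convex penalty with a bounded stencil needs order $V^{(d-1)/d}$ samples to recover a suitable ball, even without noise. The same barrier holds along the path of Han et al.

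## 1 INTRODUCTION

Neuroimaging studies record far more voxels than subjects, so regressing a cognitive score on gray matter volume requires prior structure. Sun et al. (2017) and Han et al. (2025) describe two kinds. Lesions have positive coefficients that are constant over regions. Procedural bias, an artifact of preprocessing, has negative coefficients at isolated voxels. The *Heterogeneous Linearized Bregman Iteration* (Heter-LBI) of Han et al. assigns a TV penalty to the first kind and an $\ell_1$ penalty to the second. Its consistency theorem assumes an irrepresentable condition.

That theorem does not say how many subjects the structure saves, or whether TV makes full use of it. Standard sparse methods count the voxels of a lesion. Methods based on sparse gradients count its boundary edges, which lowers the cost from volume to surface area.

We show that surface area is still too much. A digitized convex body is determined by its vertices, and by a theorem of Andrews (1963) it has only $O(V^{(d-1)/(d+1)})$ of them. This is the correct statistical cost. For a convex lesion in three dimensions, at constant signal-to-noise ratio per voxel and ignoring logarithms, the comparison is as follows.

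| Method | Sample size | Status |
|---|---|---|
| Lasso | $V+k$ | standard |
| Sparse-gradient methods (round lesions) | $V^{2/3}+k$ | known upper bound |
| Heter-LBI; convex penalties with a bounded stencil | at least $V^{2/3}$ | Thms. 4.7 and 4.8 |
| Repainting iteration | $V^{1/2}+k$ | Thm. 4.6 |
| Any estimator | at least $V^{1/2}+k$ | Thm. 4.6 |

The main obstacle is computational. A convex lesion and its complement can be cut into few simple cells, but there are exponentially many such partitions, and their cells overlap heavily. We never search over partitions. Each step moves the current estimate toward a constant on one region, whatever was painted there before. The unknown partition appears only in the analysis, where it shows that some step makes progress.

The paper makes three contributions.

- **An algorithm for arbitrary partitions.** For any family of $N$ regions, it learns a vector with $m$ constant cells from about $m\log N$ samples, in time polynomial in $N$ and the data size (Thm. 4.4).
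- **The sample size of heterogeneous selection.** We give upper and lower bounds for convex lesions with procedural bias that match up to logarithms (Thm. 4.6). The upper bound extends to smooth nonconvex lesions.
- **A barrier for local convex penalties.** No penalty with a bounded stencil, hand-designed or learned, goes below surface area in the worst case (Thm. 4.7). No tuning of Heter-LBI does so either (Thm. 4.8).

## 2 RELATED WORKS

**Structured Sparse Recovery.** Differential inclusions for variable selection were developed by Osher et al. (2016), and for split penalties by Huang et al. (2016). Xin et al. (2014) applied the generalized Lasso (GenLasso) to lesion selection. TV minimization recovers images with $s$ nonzero differences from $s$ measurements times logarithms (Needell and Ward, 2013; Cai and Xu, 2013). Nonconvex methods have guarantees of the same kind (Xu and Fan, 2021). In particular, Xu et al. (2020) obtain the risk $s\log(1+p/s)/n$ in polynomial time under correlated designs. For a lesion, $s$ is its surface area. Graph-structured sparsity (Hegde et al., 2015) costs its volume.

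Model-based and compression-based sensing (Baraniuk et al., 2010; Beygi et al., 2017) reach the description length of a model when a projection onto it is available. For a general family of regions, even deciding whether a partition exists is the NP-complete exact cover problem. **Our method** uses no projection. To our knowledge, it is the first polynomial-time method that recovers all three-dimensional convex lesions at a sample size below surface area.

**Learning with Overlapping Regions.** Overwriting an estimate on one region is the move of $\alpha$-expansion (Boykov et al., 2001) and of the decision-list algorithms of Tosh and Hsu (2022) and Globus-Harris et al. (2022). Chatterjee and Goswami (2022) use sleeping experts to compete with arbitrary partitions when every voxel is observed directly. In those works the data-fit term is a sum over sites or examples. **In regression** it couples all voxels, and most directions are unobserved. We handle this by damping the move and applying restricted convexity, as in greedy sparse optimization (Shalev-Shwartz et al., 2010).

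Three further ingredients are borrowed. Our selection step uses the multi-stage relaxation of Zhang (2013). Our treatment of smooth lesions uses wedgelet and surflet approximation (Donoho, 1999; Chandrasekaran et al., 2009). The identity behind Thm. 4.7 is akin to the indistinguishability of Sturmian configurations (Barbieri and Labbé, 2022).

## 3 METHODOLOGY

**Problem Setup.** Let $\Omega=\{1,\dots,L\}^d$ be a grid of $p=L^d$ voxels, with $d,L\ge2$. We observe
$$y=X\beta^*+\varepsilon\in\mathbb R^n,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n)\ \text{ independent of }X. \tag{1}$$
The positive part $\beta^{*,+}$ describes lesions and the negative part describes procedural bias. We want to estimate $\beta^*$ and recover $\operatorname{sign}(\beta^*)$.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\ell(\beta)=\|y-X\beta\|^2/(2n)$ for the loss, $X_x$ for the column of voxel $x$, and $\mathbb 1_T$ for the indicator of $T$. Products of vectors are entrywise. The matrix $D_G$ takes differences between adjacent voxels. We set
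$$\theta:=\frac{d-1}{d+1}.$$
Constants $C,c>0$ may change between lines. They depend only on $d$ and on the fixed parameters $g,q,\phi$ introduced below.

### 3.1 Repainting Iteration

Let $\mathcal T$ be any family of nonempty subsets of $\Omega$, called *regions*, and put $N=\max(|\mathcal T|,p)$. The *tiling number* $m(b)$ of $b\in\mathbb R^\Omega$ is the smallest size of a partition of $\Omega$ into regions on each of which $b$ is constant. It is infinite if there is no such partition.

Fix a step size $\eta\in(0,1)$ and start from $\beta_0=0$. The iteration is
$$Q_t(u):=-\langle\nabla\ell(\beta_t),u\rangle-\eta\|u\|^2, \tag{2a}$$
$$u_t\in\arg\max\big\{Q_t(u):\ u=(a-\beta_t)\mathbb 1_T,\ T\in\mathcal T,\ a\in\mathbb R\big\}, \tag{2b}$$
$$\beta_{t+1}=\beta_t+\eta u_t. \tag{2c}$$
For a given $T$, the best $a$ is the average of $\beta_t-\nabla\ell(\beta_t)/(2\eta)$ over $T$. One step therefore costs $O((N+n)p)$ operations. For a parameter $\tau>0$, we stop at
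$$\hat t\in\arg\min_{0\le t\le K}\{\ell(\beta_t)+\tau t\},\qquad K:=\Big\lfloor\frac{n}{500\log N}\Big\rfloor,\qquad \hat\beta:=\beta_{\hat t}. \tag{3}$$

**Proposition 3.1.** *Let $\mathcal R_t$ be the set of vectors reachable from $0$ by $t$ moves $\beta\mapsto\beta+\eta(a-\beta)\mathbb 1_T$, with arbitrary $a\in\mathbb R$ and $T\in\mathcal T$.*

1. *The set $\mathcal R_t$ is a union of at most $N^t$ subspaces of dimension at most $t$. It increases with $t$ and contains every $b$ with $m(b)\le t$.*
2. *Suppose that $2\eta\|h\|^2\le\|Xh\|^2/n\le2\|h\|^2$ for all $h\in\mathcal R_K-\mathcal R_K$. Then, for all $t\le K$ and all $b$ with $m(b)\le K$,*
$$\ell(\beta_t)-\ell(b)\le\big(1-\eta/m(b)\big)^t\big(\ell(0)-\ell(b)\big).$$

*Remark 3.2.* The proof is in Appx. 2. The cells of a tiling of $b$ split $b-\beta_t$ into $m(b)$ admissible moves with disjoint supports. Their gains add, so one of them earns a $1/m(b)$ share of the total. For this it matters that a move removes part of the old values on $T$, rather than only adding a constant.

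**Regions for heterogeneous sparsity.** Fix an integer $q\ge2$ and a path through adjacent voxels that visits each voxel once. Let $\mathcal T_q$ consist of the nonempty sets $H\cap I$, where $I$ is an interval of this path and $H\subset\Omega$ is defined by at most $4d$ polynomial inequalities of degree less than $q$. Strict and weak inequalities define the same subsets of $\Omega$. For convex lesions $q=2$ suffices, so only half-spaces are needed.

By Sauer's lemma, one inequality defines at most $p^C$ subsets. They can be listed in polynomial time, by adding voxels one at a time and testing feasibility with a linear program. Thus $N\le p^C$ and the iteration runs in polynomial time.

**Exact selection via refitting.** To select weak signals, we refine $\hat\beta$ on a second independent sample of size $n$, with loss $\ell'$. This step uses the parameters $\phi,g,\Delta$ of Sec. 4.1.

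Form the bins $B_j=\{x:j\Delta/2\le\hat\beta_x<(j+1)\Delta/2\}$ for $j\ge1$. Call a bin *large* if it has at least $n/(16g)$ voxels, and call the voxels in the other bins *free*. Let $U$ be spanned by the indicators of the large bins and the coordinate vectors $e_x$ of the free voxels. Let $\Omega'$ be the set of voxels that are not free. With $\lambda=\phi\Delta/576$ and $S_0=\emptyset$, perform $\lceil\log_2p\rceil+1$ rounds of
$$(v_i,w_i)\in\arg\min_{v\in U,\ w\in\mathbb R^{\Omega'}}\ \ell'(v+w)+\lambda\sum_{x\notin S_i}|w_x|,\qquad S_{i+1}=\{x:|w_{i,x}|>\Delta/2\}. \tag{4}$$
The final estimator $\tilde\beta$ minimizes $\ell'$ over $U+\operatorname{span}\{e_x:x\in\hat S\}$, where $\hat S$ is the last set produced.

It remains to show **i)** that heterogeneous signals have small tiling numbers, **ii)** that these estimators are consistent at nearly optimal sample size, and **iii)** that local convex penalties are not.

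## 4 THEORETICAL ANALYSIS

Sec. 4.1 bounds tiling numbers. Sec. 4.2 gives consistency and optimality. Sec. 4.3 gives the barrier for convex penalties. All proofs are in the supplementary materials.

### 4.1 Assumptions and Tiling Numbers

**Assumption 4.1** (Design)**.** The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors with $\phi I\preceq\Sigma\preceq I$. The constant $\phi\in(0,1]$ is known and $\Sigma$ is unknown.

**Assumption 4.2** (Signal strength)**.** The nonzero entries of $\beta^*$ have magnitude in $[\Delta,p\Delta]$, and at most $k$ of them are negative. The positive entries take at most $g$ distinct values, which are at least $\Delta$ apart.

We say that $\beta$ *has convex lesions of volume at most $V$*, where $V\ge1$, if outside its negative entries it equals $\sum_{i=1}^ga_i\mathbb 1_{P_i\cap\mathbb Z^d}$. Here $a_i>0$, and the $P_i\subset[1,L]^d$ are pairwise disjoint, possibly empty, convex sets with $\operatorname{vol}(P_i+[0,1]^d)\le V$. Adding the unit cube accounts for the extent of a voxel. There is no condition on curvature, aspect ratio or the distance between lesions. Let $\mathcal C(V,k,\Delta)$ be the class of such vectors that satisfy Assumption 4.2.

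**Proposition 4.3** (Tiling numbers)**.** *Let $\mathcal T=\mathcal T_q$, and let $\beta$ have at most $k$ negative entries.*

1. ***Arbitrary lesions:*** $m(\beta)\le|\operatorname{supp}(D_G\beta^+)|+2k+1$.
2. ***Convex lesions:*** *If $\beta$ has convex lesions of volume at most $V$, then $m(\beta)\le CV^\theta+2k$.*
3. ***Smooth lesions:*** *Let $F\in C^q(\mathbb R^d)$ equal $-1$ outside $(0,1)^d$, with $\nabla F\ne0$ on $\{F=0\}$. Let $r\ge1$. Suppose that outside its negative entries, $\beta$ is a positive multiple of the indicator of $\{x:F((x-o)/r)\ge0\}$. If the position $o$ is uniform in a unit cube, then, with $C_F$ depending on $F$,*
$$\mathbb E_o\,m(\beta)\le C_F\,(r^d)^{(d-1)/(d-1+q)}+2k.$$

Item 1 covers every signal in the model of Han et al. on the grid. Item 3 allows nonconvex and disconnected shapes, and its exponent decreases with their smoothness.

### 4.2 Consistency and Optimal Sample Size

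**Theorem 4.4** ($\ell_2$ consistency for any family of regions)**.** *Under Assumption 4.1, let $\beta^*$ and $\mathcal T$ be arbitrary. Take $\eta=\phi/4$ and any positive $\tau\ge12\sigma^2\log N/n$. Put $\Gamma=\log(e+\|\beta^*\|^2/\tau)$. With probability at least $1-4N^{-3}$,*
$$\|\hat\beta-\beta^*\|^2\le\frac{12}{\phi}\|b-\beta^*\|^2+\frac{80}{\phi^2}\,\tau\,\Gamma\,m(b)$$
*simultaneously for all $b$ such that $n\ge2500\,\phi^{-1}m(b)\,\Gamma\log N$.*

The regions need not be nested or incoherent, and the algorithm does not know $m(b)$. For example, a vector that is constant on $m$ unknown simplices partitioning the grid is estimated from order $m\log^2p$ samples, provided $\|\beta^*\|^2/\tau$ is polynomial in $p$. Under the same proviso, the smallest allowed $\tau$ gives squared error $O(\sigma^2(V^\theta+k)\log^2p/n)$ for convex lesions.

**Theorem 4.5** (Sign consistency)**.** *Under Assumptions 4.1 and 4.2, take $\mathcal T=\mathcal T_q$, $\eta=\phi/4$ and $\tau=\Delta^2$. Suppose that*
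$$n\ge C\Big\{\big(m(\beta^*)+k\big)\log^2p+\frac{\sigma^2\log p}{\Delta^2}\Big\}.$$
*Then, with probability at least $1-C/p$,*
$$\|\tilde\beta-\beta^*\|_\infty\le C\sigma\sqrt{\log p/n}<\Delta/4.$$
*Hence thresholding $\tilde\beta$ at $\pm\Delta/2$ recovers the lesions and the procedural bias exactly. If $\sigma=0$, then $\tilde\beta=\beta^*$.*

Our main result combines this guarantee with a lower bound for all estimators.

**Theorem 4.6** (Sample size for heterogeneous sparsity)**.** *Let $C\le V\le p$ and $1\le k\le p$.*

1. ***Upper bound:*** *Under Assumption 4.1, the polynomial-time estimator of Thm. 4.5 recovers $\operatorname{sign}(\beta^*)$ with probability at least $1-C/p$, for each $\beta^*\in\mathcal C(V,k,\Delta)$, once*
$$n\ge C\Big\{(V^\theta+k)\log^2p+\frac{\sigma^2\log p}{\Delta^2}\Big\}.$$
2. ***Lower bound for selection:*** *Let $\Sigma=I$ and $\sigma>0$. If an estimator recovers $\operatorname{sign}(\beta^*)$ from $n$ observations with probability at least $1/2$ for each $\beta^*\in\mathcal C(V,k,\Delta)$, then*
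$$n\ge c\Big\{\frac{V^\theta+k}{\log(1+p\Delta^2/\sigma^2)}+\frac{\sigma^2\log p}{\Delta^2}\Big\}.$$
3. ***Lower bound for estimation:*** *For $\Sigma=I$ and $\sigma>0$, the minimax squared error over $\mathcal C(V,k,\sigma/\sqrt n)$ is at least $c\sigma^2(V^\theta+k)/n$.*

Items 1 and 2 agree within a factor $O(\log^3p)$ whenever $\Delta/\sigma$ is at most polynomial in $p$.

**Choosing the hyperparameters.** The step size needs only the bound $\phi$. For estimation, $\tau$ needs an upper bound on $\sigma$. Selection uses $\Delta$ and $g$ instead. Neither procedure uses $V$, $k$, $\Sigma$, or which item of Prop. 4.3 applies.

### 4.3 Limits of Local Convex Penalties

For an integer $R\ge1$, let $W=\{0,\dots,R\}^d$. A *convex penalty of range $R$* is a function
$$J(\beta)=\sum_{z:\ z+W\subset\Omega}\psi(\beta_{z+W}),$$
where $\psi:\mathbb R^W\to\mathbb R\cup\{+\infty\}$ is convex and finite on $\{0,\Delta\}^W$. Terms at the edge of the grid may be changed freely, since the proof never uses them. Examples are isotropic and anisotropic TV, higher-order differences, $\ell_1$ and quadratic penalties, nonnegativity constraints, convex convolutional penalties, and sums of these.

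**Theorem 4.7** (Surface-area barrier)**.** *Let $\Sigma=I$, $r\ge CR^{d+1}$ and $L\ge5r$. There is a Euclidean ball of radius between $r$ and $r+1$ whose voxel set $A$ has the following property. If $n\le c(r/R)^{d-1}$, then with probability at least $1-C\exp(-c(r/R)^{d-1})$ there is $\beta'\ne\Delta\mathbb 1_A$ such that*
$$X\beta'=X(\Delta\mathbb 1_A)\qquad\text{and}\qquad J(\beta')\le J(\Delta\mathbb 1_A)$$
*simultaneously for all convex penalties $J$ of range $R$.*

So the lesion is never the unique minimizer of a loss on the fitted values plus $J$. This holds without noise, and even if $J$ is chosen after seeing the data. A second parameter for procedural bias does not help, since only the lesion parameter is perturbed. For fixed $R$, order $V^{(d-1)/d}$ samples are necessary. To reach order $V^\theta$, the range must be at least of order $r^{1/(d+1)}$.

For the penalty of Han et al., the barrier also applies to regularization paths and to thresholding. Let $D=(I,\rho D_G^\top)^\top$ with $\rho>0$. Let $f(\gamma)$ be $\|\gamma\|_1$ together with a nonnegativity constraint on the first $p$ coordinates. The lesion block of Heter-LBI starts from zero and satisfies
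$$\beta^l_{t+1}=\beta^l_t-\alpha\kappa\big(X^\top\xi_t+D^\top(D\beta^l_t-\gamma^l_t)/\nu\big), \tag{5a}$$
$$z^l_{t+1}=z^l_t+\alpha(D\beta^l_t-\gamma^l_t)/\nu,\qquad z^l_t-\gamma^l_t/\kappa\in\partial f(\gamma^l_t). \tag{5b}$$
Here $\xi_t\in\mathbb R^n$ is the gradient of the loss in the fitted values. The bias block enters only through $\xi_t$. Their Heter-ISS is the continuous-time version with $\kappa=\infty$, in which the bracket in Eq. (5a) vanishes.

**Theorem 4.8** (Barrier along the path)**.** *Let $\Sigma=I$, and let $A$ be the voxel set of any ball of radius $r\ge C$ contained in $[2,L-1]^d$. If $n\le cr^{d-1}$, then with probability at least $1-\exp(-cr^{d-1})$ the following hold for all responses, differentiable losses and hyperparameters.*

1. ***Heter-ISS:*** *At no time does $\gamma^l$ have the sign of $D\mathbb 1_A$ on all of $\operatorname{supp}(D\mathbb 1_A)$, even if false positives are allowed.*
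2. ***Heter-LBI:*** *No iterate with $\|\beta^l_t\|_\infty<\kappa$ has $\operatorname{sign}(\gamma^l_t)=\operatorname{sign}(D\mathbb 1_A)$.*
3. ***GenLasso:*** *No minimizer of the loss plus a positive multiple of $\|D\beta\|_1$, with or without the constraint $\beta\ge0$, has $\{x:\beta_x>s\}=A$ for any $s\ge0$.*

In particular, enlarging the splitting parameter $\nu$ does not lower the order of the sample size below surface area.

## 5 CONCLUSIONS

Up to logarithms, selecting convex lesions and procedural bias requires $V^{(d-1)/(d+1)}+k+\sigma^2/\Delta^2$ subjects. The repainting iteration, followed by refitting, attains this in polynomial time without an irrepresentable condition. Local convex penalties cannot go below surface area in the worst case. In three dimensions the gap is between $V^{1/2}$ and $V^{2/3}$.

**Limitations and Future work.** The running time has a large exponent, because each step searches all of $\mathcal T_q$, and we report no experiments. Thm. 4.4 applies to smaller families, such as those built from an anatomical atlas. We assume a linear model, a well-conditioned Gaussian design and a bounded number of convex lesions. Logarithmic gaps remain, and we prove no lower bound for smooth lesions. For general penalties, Thm. 4.7 concerns exact recovery; we exclude thresholding only for the TV penalty of Thm. 4.8.

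# Supplementary Materials

## 1 SUPPORTING LEMMAS

**Lemma 1.1** (Davidson and Szarek, 2001)**.** *For $j\le n$ and $s>0$, all singular values of a standard Gaussian $n\times j$ matrix lie within $\sqrt j+s$ of $\sqrt n$, with probability at least $1-2e^{-s^2/2}$.*

We also use the Gaussian concentration bound $\mathbb P(\|\zeta\|>\sqrt j+s)\le e^{-s^2/2}$ for $\zeta\sim\mathcal N(0,I_j)$.

**Lemma 1.2** (Raskutti et al., 2010, Theorem 1)**.** *Let $Z\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,\Sigma')$ rows, where $\Sigma'$ may be singular and has diagonal entries at most $1$. With probability at least $1-Ce^{-cn}$,*
$$\|Zu\|/\sqrt n\ge\tfrac14\|\Sigma'^{1/2}u\|-9\sqrt{\log p/n}\,\|u\|_1\quad\text{for all }u.$$

A *flag* of a $d$-dimensional polytope is a chain of faces of dimensions $0,1,\dots,d-1$.

**Lemma 1.3** (Bárány and Larman, 1998)**.**

1. *A $d$-dimensional polytope $P$ with vertices in $\mathbb Z^d$ has at most $C\operatorname{vol}(P)^\theta$ flags.*
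2. *For $r\ge C$, the convex hull of $\{x\in\mathbb Z^d:\|x\|\le r\}$ has at least $cr^{d\theta}$ vertices.*

For $d\le3$, item 1 already follows from the vertex bound of Andrews (1963) and Euler's formula.

**Lemma 1.4.** *Consider independent standard Gaussian vectors in $\mathbb R^n$.*

1. *If $n\le M/4$, the probability that some linear functional is positive on $M$ given vectors is at most $e^{-(M-1)/8}$.*
2. *If $n\le M/2$, the probability that two given disjoint groups of $M$ vectors have disjoint convex hulls is at most $(4M+2)e^{-M/4}$.*

*Proof.* By Wendel (1962), the first probability equals $2^{1-M}\sum_{i<n}\binom{M-1}{i}$. Hoeffding's inequality gives item 1.

Disjoint hulls are strictly separated by an affine hyperplane. By Cover (1965), at most $2\sum_{i\le n}\binom{2M-1}{i}$ labelings of $2M$ points can be so separated. This count is at most $2\cdot4^Me^{-M/4}$ by Hoeffding's inequality. There are $\binom{2M}{M}\ge4^M/(2M+1)$ balanced labelings, and by exchangeability they are equally likely to be separable. This gives item 2. □

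## 2 PROOF OF PROP. 3.1 AND THM. 4.4

*Proof of Prop. 3.1.* Fix regions $T_1,\dots,T_t$. The recursion
$$b_0=0,\qquad b_i=(1-\eta\mathbb 1_{T_i})b_{i-1}+\eta a_i\mathbb 1_{T_i}$$
makes $b_t$ a linear function of $(a_1,\dots,a_t)$. This gives the subspaces. An initial move with $a=0$ does nothing, so $\mathcal R_t\subset\mathcal R_{t+1}$. If $b$ equals $a_j$ on the cells $T_j$ of a tiling of size $m$, the moves $(T_j,a_j/\eta)$ produce $b$. This proves item 1.

For item 2, let $t<K$. The vector $\eta u_t=\beta_{t+1}-\beta_t$ lies in $\mathcal R_K-\mathcal R_K$, so
$$\ell(\beta_{t+1})=\ell(\beta_t)+\eta\langle\nabla\ell(\beta_t),u_t\rangle+\frac{\eta^2\|Xu_t\|^2}{2n}\le\ell(\beta_t)-\eta Q_t(u_t).$$
Let $h=b-\beta_t$, and take a tiling of $b$ of size $m=m(b)$. Each $h\mathbb 1_{T_j}=(a_j-\beta_t)\mathbb 1_{T_j}$ is a candidate in Eq. (2b). These vectors have disjoint supports and sum to $h\in\mathcal R_K-\mathcal R_K$. Hence
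$$mQ_t(u_t)\ge\sum_jQ_t(h\mathbb 1_{T_j})=Q_t(h)\ge-\langle\nabla\ell(\beta_t),h\rangle-\frac{\|Xh\|^2}{2n}=\ell(\beta_t)-\ell(b).$$
Together the two displays give $\ell(\beta_{t+1})-\ell(b)\le(1-\eta/m)(\ell(\beta_t)-\ell(b))$. Iterating proves the claim. □

*Proof of Thm. 4.4.* We may assume $K\ge1$, since otherwise no $b$ meets the sample size condition. The sets $\mathcal R_t$ do not depend on the data.

**Design.** Consider the spaces $E+E'+\mathbb R\beta^*$, where $E,E'$ are among the subspaces forming $\mathcal R_K$. There are at most $N^{2K}$ of them, each of dimension at most $2K+1$. Take $s^2=2(2K+3)\log N$. Then
$$(\sqrt{2K+1}+s)^2\le26K\log N\le n/16.$$
Apply Lemma 1.1 to $X\Sigma^{-1/2}$ on the image of each space under $\Sigma^{1/2}$. With probability at least $1-2N^{-3}$, every $h$ in any of these spaces satisfies
$$\tfrac\phi2\|h\|^2\le\|Xh\|^2/n\le2\|h\|^2. \tag{6}$$
Since $\eta=\phi/4$, item 2 of Prop. 3.1 applies.

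**Noise.** Condition on $X$. For $0\le t\le K$ and each subspace $E$ forming $\mathcal R_t$, let $P_E$ project onto $X(E+\mathbb R\beta^*)$. Its rank is at most $t+1$. Use Gaussian concentration with $s^2=2(2t+3)\log N$, and a union bound over $t$ and $E$. With probability at least $1-2N^{-3}$, all these projections satisfy
$$\|P_E\varepsilon\|^2\le(1+\sqrt6)^2\sigma^2(t+1)\log N\le n\tau(t+1).$$
For $b\in\mathcal R_t$ and $h=b-\beta^*$, it follows that $|\langle\varepsilon,Xh\rangle|/n\le\|Xh\|^2/(4n)+\tau(t+1)$. Since $\ell(b)-\ell(\beta^*)=\|Xh\|^2/(2n)-\langle\varepsilon,Xh\rangle/n$, Eq. (6) gives
$$\tfrac\phi8\|b-\beta^*\|^2-\tau(t+1)\le\ell(b)-\ell(\beta^*)\le\tfrac32\|b-\beta^*\|^2+\tau(t+1). \tag{7}$$

**Stopping.** Let $b$ meet the sample size condition, and put $m=m(b)$ and $t=\lceil4m\Gamma/\phi\rceil$. Then $m\le t\le5m\Gamma/\phi$ and $t\le K$. The factor $\omega=(1-\eta/m)^t$ is at most $e^{-\Gamma}$, so $\omega\|\beta^*\|^2\le\tau$.

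By Prop. 3.1, $\ell(\beta_t)\le\omega\ell(0)+(1-\omega)\ell(b)$. Applying the upper bound in Eq. (7) to $0\in\mathcal R_0$ and $b\in\mathcal R_m$ yields
$$\ell(\beta_t)-\ell(\beta^*)\le\tfrac32\|b-\beta^*\|^2+\tau(m+\tfrac52).$$
The lower bound in Eq. (7) and the definition of $\hat t$ now give
$$\tfrac\phi8\|\hat\beta-\beta^*\|^2\le\ell(\beta_t)-\ell(\beta^*)+\tau(t+1)\le\tfrac32\|b-\beta^*\|^2+\tau(m+t+\tfrac72).$$
Finally, $m+t+\frac72\le10m\Gamma/\phi$. □

## 3 PROOF OF PROP. 4.3

Changing one entry of a vector increases its tiling number by at most $2$. Indeed, the cell $H\cap I$ containing that voxel splits into the voxel itself and the parts before and after it along the path. Each nonempty piece is again a region. So the negative entries cost at most $2k$, and it remains to tile the lesions.

**Arbitrary lesions.** Along the path, $\beta^+$ changes value at most $|\operatorname{supp}(D_G\beta^+)|$ times. The intervals between changes form a tiling.

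**One convex lesion.** Replace the convex set by the convex hull $P$ of its lattice points, which we may assume nonempty. Choose a vertex $v$ and a minimal set of coordinate vectors $e_i$ that complete the directions of $\operatorname{aff}P$ to $\mathbb R^d$. Let $P'$ be the convex hull of $P$ and the points $v+e_i$.

Then $P'$ is a $d$-dimensional lattice polytope contained in $P+[0,1]^d$, and $P$ is a face of $P'$ or equals it. Every chain of nonempty proper faces of $P$ extends to a flag of $P'$, and a flag contains at most $2^d$ chains. By Lemma 1.3, the barycentric subdivision of the relative boundary of $P$ therefore has at most $CV^\theta$ relatively open simplices.

Pick $z$ in the relative interior of $P$. For each such simplex $S$, form the cone $\{z+s(w-z):w\in S,\ s>0\}$. These cones partition $\operatorname{aff}P\setminus\{z\}$. Split each cone into the part $s\le1$, which lies in $P$, and the part $s>1$, which misses $P$. A cone of dimension $j\ge1$ is defined by $d-j$ equations and $j$ inequalities, and $s$ is affine on it. So each part needs at most $2(d-j)+j+1\le2d$ linear inequalities. The point $z$ needs $2d$.

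Write $\operatorname{aff}P=\{f_1=\dots=f_j=0\}$ with $j\le d$ affine functions. Its complement is partitioned by the sets $\{f_1=\dots=f_{i-1}=0,\ \pm f_i>0\}$. Altogether, $\mathbb R^d$ is partitioned into at most $CV^\theta$ sets. Each is defined by at most $2d$ linear inequalities and lies inside or outside $P$.

**Several convex lesions.** Strictly separate each pair of the disjoint lattice polytopes by a hyperplane. Take the barycentric subdivision of the resulting arrangement in $[1,L]^d$. It has at most $C$ relatively open simplices. Each is defined by at most $2d$ inequalities and meets at most one lesion. If a simplex meets a lesion, intersect it with the partition built for that lesion. The resulting sets use at most $4d$ inequalities, and there are at most $CV^\theta$ of them.

**Smooth lesions.** Work in the coordinates $(x-o)/r$, and let constants depend on $F$. The compact set $\{F=0\}$ is covered by finitely many open boxes, in each of which some partial derivative is bounded away from zero. Outside these boxes $|F|$ is bounded away from zero. Hence
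$$\operatorname{vol}\{x\in[0,1]^d:|F(x)|\le s\}\le Cs\quad\text{for all }s>0. \tag{8}$$
A dyadic cube of side $s$ that meets $\{F=0\}$ lies in $\{|F|\le Cs\}$. By Eq. (8), there are at most $Cs^{1-d}$ such cubes.

Partition the complement of $[0,1)^d$ into $2d$ unbounded boxes. Subdivide $[0,1)^d$ dyadically, splitting only cubes that meet $\{F=0\}$, down to side $\delta$. Since $d\ge2$, there are at most $C\delta^{1-d}$ final cubes. On those that miss $\{F=0\}$, the sign of $F$ is constant. Split each of the others by the sign of the Taylor polynomial of $F$ of degree $q-1$.

This tiling gives the correct label outside the set $[0,1]^d\cap\{|F|\le C\delta^q\}$. In voxel coordinates that set has volume at most $Cr^d\delta^q$. Under a uniform shift, its expected number of lattice points equals its volume. Correcting these voxels one at a time gives
$$\mathbb E_o\,m(\beta)\le C\delta^{1-d}+Cr^d\delta^q+2k.$$
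Choose a dyadic $\delta\le1$ within a factor $2$ of $r^{-d/(d-1+q)}$. □

## 4 PROOF OF THM. 4.5

The sample size condition gives $\Delta^2\ge12\sigma^2\log N/n$. Also $\Gamma\le\log(e+p^3)$ and $\log N\le C\log p$. Thus Thm. 4.4 applies with $b=\beta^*$ and yields
$$\|\hat\beta-\beta^*\|^2\le C\Delta^2m(\beta^*)\log p.$$
Condition on a first sample for which this holds. Define
$$E=\{x:|\hat\beta_x-\beta^*_x|\ge\Delta/4\ \text{ or }\ \beta^*_x<0\},\qquad s=\max(|E|,1).$$
Then $s\le C(m(\beta^*)+k)\log p$. By enlarging the constant in the theorem, we may assume $n\ge C_1s\log p$ for any fixed $C_1$.

**Reduction to a sparse correction.** Let $x\notin E$. If $\hat\beta_x<\Delta/2$, then $\beta^*_x=0$. Otherwise $\beta^*_x$ is one of the positive levels. Two voxels of $B_j\setminus E$ have true values less than $\Delta$ apart, so their true values are equal.

Each level accounts for at most two bins, so at most $2g$ bins contain a voxel outside $E$. Every large bin is among these, because $s<n/(16g)$. Therefore
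$$\dim U\le2g+n/8+s\le n/4.$$

Define $v^*\in U$ as follows. On a large bin $B_j$, it equals the common true value on $B_j\setminus E$. On free voxels it equals $\beta^*$. Elsewhere it is zero. Then $w^*=\beta^*-v^*$ has support $S\subset E\cap\Omega'$. By Assumption 4.2, its nonzero entries have magnitude at least $\Delta$.

**Restricted convexity.** Let $(X',y')$ be the second sample, with noise $\varepsilon'$. Let $\Pi$ project onto $(X'U)^\perp$, and put $Z=\Pi X'$. Minimizing over $v$ in Eq. (4) leaves the loss $\|\Pi y'-Zw\|^2/(2n)$, where $\Pi y'=Zw^*+\Pi\varepsilon'$.

Let $P_U$ be the $\Sigma$-orthogonal projection onto $U$. Then $Z=\Pi X'(I-P_U)$, and $X'(I-P_U)$ is independent of the restriction of $X'$ to $U$. Condition on that restriction. In an orthonormal basis of the range of $\Pi$, the matrix $Z$ has $n-\dim U\ge3n/4$ independent Gaussian rows. Their covariance satisfies
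$$u^\top\Sigma'u=\min_{v\in U}(u-v)^\top\Sigma(u-v),\qquad\text{so that }\Sigma'\preceq I.$$
For $u$ supported on $\Omega'$,
$$u^\top\Sigma'u\ge\phi\Big(\|u\|^2-\sum_{B_j\text{ large}}\frac{\langle u,\mathbb 1_{B_j}\rangle^2}{|B_j|}\Big)\ge\phi\Big(\|u\|^2-\frac{16g}{n}\|u\|_1^2\Big).$$
If $\|u\|_1\le4\sqrt s\|u\|$ and $C_1$ is large, this is at least $\phi\|u\|^2/2$. Lemma 1.2 then gives, with probability at least $1-C/p$,
$$\|Zu\|^2/n\ge\tfrac{\phi}{48}\|u\|^2\quad\text{for all }u\in\mathbb R^{\Omega'}\text{ with }\|u\|_1\le4\sqrt s\|u\|. \tag{9}$$
Also with probability at least $1-C/p$, we have $\|Z_x\|^2\le\|X'_x\|^2\le2n$ for all $x$.

**Contraction.** Let $w^o$ be the least squares fit of $\Pi y'$ on the columns $Z_S$, and put $\xi=Z^\top(\Pi y'-Zw^o)/n$. Then $\xi_S=0$. Given $X'$, the entries of $w^o-w^*$ and of $\xi$ are centered Gaussians. Their variances are at most $48\sigma^2/(\phi n)$ and $2\sigma^2/n$, respectively. Hence, with probability at least $1-C/p$,
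$$\|w^o-w^*\|_\infty\le\Delta/4,\qquad\|\xi\|_\infty\le\lambda/2.$$

Let $d_i=|S_i\triangle S|$, so that $d_0\le s$. Suppose $d_i\le s$. Put $u=w_i-w^o$ and $O=\Omega'\setminus(S\cup S_i)$. Comparing the objective at $w_i$ and at $w^o$ gives
$$\frac{\|Zu\|^2}{2n}\le\langle\xi,u\rangle+\lambda\|u_{S\setminus S_i}\|_1-\lambda\|u_O\|_1\le\lambda\sqrt{d_i}\,\|u\|-\frac\lambda2\|u_O\|_1.$$
Thus $\|u\|_1\le(\sqrt{2s}+2\sqrt s)\|u\|\le4\sqrt s\|u\|$. By Eq. (9),
$$\|u\|\le96\lambda\sqrt{d_i}/\phi=\Delta\sqrt{d_i}/6.$$
Each $x\in S_{i+1}\triangle S$ has $|u_x|\ge\Delta/4$. So $d_{i+1}\le16d_i/36\le d_i/2$. Since $d_0\le p$, the last set is $\hat S=S$.

**Refitting.** The space $U^+=U+\operatorname{span}\{e_x:x\in S\}$ contains $\beta^*$, has dimension at most $n/2$, and does not depend on the second sample. By Lemma 1.1, $\|X'h\|^2\ge cn\|h\|^2$ on $U^+$ with probability at least $1-C/p$. Given such an $X'$, each entry of the least squares error on $U^+$ is a centered Gaussian of variance at most $C\sigma^2/n$. A union bound over the voxels finishes the proof. □

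## 5 PROOF OF THM. 4.6

Item 1 follows from Thm. 4.5 and Prop. 4.3. For the lower bounds we use three subfamilies of $\mathcal C(V,k,\Delta)$.

- **Lesions.** Let $r$ be the largest integer with $(2r+1)^d\le V$. Let $A\subset\Omega$ be the voxel set of a ball of radius $r$, centered at a voxel and contained in $[1,L]^d$. By Lemma 1.3, its convex hull has $M\ge cV^\theta$ vertices. Removing any subset $B$ of these vertices leaves exactly the lattice points of a convex set, because vertices are extreme points. This gives $2^M$ vectors $\Delta\mathbb 1_{A\setminus B}$.
- **Many bias voxels.** Take the $2^k$ vectors $-\Delta\mathbb 1_B$, where $B$ ranges over the subsets of $k$ fixed voxels.
- **One bias voxel.** Take the $p$ vectors $-\Delta e_x$.

Within each family the sign patterns are distinct. Let $\beta^*$ be uniform on a family $\mathcal F$ that lies within distance $\delta$ of a fixed vector $b$. Each entry of $y-Xb$ has second moment at most $\sigma^2+\delta^2$. The Gaussian law maximizes entropy at a given second moment, so the mutual information between $\beta^*$ and $(X,y)$ is at most $\frac n2\log(1+\delta^2/\sigma^2)$. By Fano's inequality, success with probability $1/2$ requires
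$$n\log(1+\delta^2/\sigma^2)\ge\log|\mathcal F|-2\log2.$$
For the first two families take $\delta^2=p\Delta^2$, and use the larger family. For the third take $\delta=\Delta$, and use $\log(1+x)\le x$. Since $p\ge V\ge C$, item 2 follows.

For item 3, the first two families are hypercubes with edge length $\Delta=\sigma/\sqrt n$. Neighboring vertices give laws with Kullback–Leibler divergence $n\Delta^2/(2\sigma^2)=1/2$. Assouad's lemma gives squared error at least $c\max(M,k)\Delta^2$. □

## 6 PROOF OF THMS. 4.7 AND 4.8

*Proof of Thm. 4.7.* Let $W_0=\{-R,\dots,R\}^d\setminus\{0\}$. Call a voxel $x$ *flat* for $A$ if $x+W_0\subset\Omega$ and there is $u\in\mathbb R^d$ such that, for every $w\in W_0$,
$$\langle u,w\rangle\ne0\qquad\text{and}\qquad x+w\in A\iff\langle u,w\rangle<0.$$

**Every flat voxel has the same cost.** Let $x$ be flat. Order the points of $W$ as $w_1,\dots,w_{|W|}$ by increasing $\langle u,\cdot\rangle$. There are no ties. Let $\pi_i=\Delta\mathbb 1_{\{w_1,\dots,w_i\}}$, with $\pi_0=0$.

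The windows containing $x$ are the sets $x-w_i+W$. In the $i$-th of them, $\Delta\mathbb 1_{A\cup\{x\}}$ shows the pattern $\pi_i$, and $\Delta\mathbb 1_{A\setminus\{x\}}$ shows $\pi_{i-1}$. The sum over windows telescopes:
$$J(\Delta\mathbb 1_{A\cup\{x\}})-J(\Delta\mathbb 1_{A\setminus\{x\}})=\sum_i\big(\psi(\pi_i)-\psi(\pi_{i-1})\big)=\psi(\Delta\mathbb 1_W)-\psi(0). \tag{10}$$
The right side does not depend on $x$ or $u$.

**A ball with many flat voxels.** Put $\delta=c_1R^{1-d}$, with $c_1\le1$ small. For a uniform unit vector $u$, we have $\mathbb P(|\langle u,w\rangle|<\delta)\le C\delta/\|w\|$. Also $\sum_{w\in W_0}\|w\|^{-1}\le CR^{d-1}$. Hence the set $\mathcal U$ of unit vectors with $|\langle u,w\rangle|\ge\delta$ for all $w\in W_0$ covers at least half of the sphere. The shell
$$\mathcal S=\{su:u\in\mathcal U,\ r\le s\le r+\delta/4\}$$
therefore has volume at least $c(r/R)^{d-1}$.

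Let $o$ be uniform in a unit cube at the center of $\Omega$. The expected number of voxels in $o+\mathcal S$ is $\operatorname{vol}(\mathcal S)$. Almost surely, no two voxels are equally far from $o$. Fix an $o$ with no such ties and with at least the expected count. Choose a median radius $r'\in[r,r+\delta/4]$, so that the ball of radius $r'$ around $o$ contains at least $M$ of these voxels and excludes at least $M$ of them. Here $M\ge c(r/R)^{d-1}$. Let $A$ be the voxel set of this ball.

Every voxel $x=o+su$ in $o+\mathcal S$ is flat. Indeed, $L\ge5r$ gives $x+W_0\subset\Omega$, and for $w\in W_0$,
$$\|x+w-o\|^2-r'^2=2s\langle u,w\rangle+\|w\|^2+(s^2-r'^2).$$
The first term has magnitude at least $2r\delta$. The second is at most $dR^2\le r\delta$, because $r\ge CR^{d+1}$. The third has magnitude at most $3r\delta/4$. So the sum has the sign of $\langle u,w\rangle$.

**A competitor.** Take $M$ flat voxels inside $A$ and $M$ outside. If $n\le M/2$, Lemma 1.4 shows that the convex hulls of the two groups of columns intersect with the stated probability. There are then probability weights $\omega$ on the inner group and $\omega'$ on the outer group with $\sum\omega_xX_x=\sum\omega'_xX_x$. Put
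$$\beta'=\frac12\sum_x\omega_x\,\Delta\mathbb 1_{A\setminus\{x\}}+\frac12\sum_x\omega'_x\,\Delta\mathbb 1_{A\cup\{x\}}.$$
Then $\beta'\ne\Delta\mathbb 1_A$ and $X\beta'=X(\Delta\mathbb 1_A)$. By Eq. (10), each removal changes $J$ by one constant, and each addition changes it by the opposite constant. Convexity gives $J(\beta')\le J(\Delta\mathbb 1_A)$. Neither $A$ nor $\beta'$ depends on $J$. □

*Proof of Thm. 4.8.* Call $x\in A$ a *corner* if at least $d$ of its $2d$ neighbors lie outside $A$.

**There are many corners.** Measure coordinates from the center of the ball. Consider the lattice lines parallel to $e_d$ whose other coordinates all lie in $[r/\sqrt d,\ r/\sqrt{d-1/2}]$. There are at least $cr^{d-1}$ such lines. Each meets the ball in a chord of half-length between $r/\sqrt{2d-1}$ and $r/\sqrt d$.

Let $x$ be the top voxel of $A$ on one of these lines. Then $x_d\le r/\sqrt d\le x_i$ for $i<d$. Hence $\|x+e_i\|\ge\|x+e_d\|>r$ for all $i$, so $x$ is a corner. By Lemma 1.4, with the stated probability,
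$$\text{no vector in }\operatorname{range}(X^\top)\text{ is positive at every corner.} \tag{11}$$

**Correct signs force positivity.** Suppose that $v$ agrees with $\operatorname{sign}(D\mathbb 1_A)$ on $\operatorname{supp}(D\mathbb 1_A)$, and that its edge entries lie in $[-1,1]$. Consider $(D^\top v)_x$ at a corner $x$. The identity block contributes $1$. Each edge leaving $A$ contributes $\rho$, and each other edge contributes at least $-\rho$. Therefore
$$(D^\top v)_x\ge1\quad\text{at every corner}. \tag{12}$$

For Heter-ISS, $D^\top\dot z^l=-X^\top\xi$, so $D^\top z^l\in\operatorname{range}(X^\top)$ at all times. If item 1 failed, $v=z^l\in\partial f(\gamma^l)$ would satisfy Eq. (12). This contradicts Eq. (11).

For Heter-LBI, Eq. (5) shows that $\beta^l_t/\kappa+D^\top z^l_t$ has increments $-\alpha X^\top\xi_t$. So it stays in $\operatorname{range}(X^\top)$. Suppose that $\operatorname{sign}(\gamma^l_t)=\operatorname{sign}(D\mathbb 1_A)$. Then $v=z^l_t-\gamma^l_t/\kappa$ satisfies Eq. (12), and $D^\top\gamma^l_t\ge0$ on $A$. If also $\|\beta^l_t\|_\infty<\kappa$, then at every corner
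$$(\beta^l_t/\kappa+D^\top z^l_t)_x\ge1-\|\beta^l_t\|_\infty/\kappa>0.$$
This again contradicts Eq. (11).

For GenLasso, suppose that $A=\{x:\beta_x>s\}$ with $s\ge0$. Then $\beta>0$ on $A$, and $\beta$ strictly decreases across every edge leaving $A$. The optimality condition gives a subgradient $v$ of $\|\cdot\|_1$ at $D\beta$ such that $D^\top v$ agrees on $A$ with a vector in $\operatorname{range}(X^\top)$; the constraint $\beta\ge0$ is inactive there. This $v$ satisfies Eq. (12), which contradicts Eq. (11). □
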